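# THE LEAST TURNOVER OF SPARSEST MARKOWITZ PORTFOLIOS IN GAUSSIAN FACTOR MARKETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** With more assets than observations, the sample Markowitz problem can have many solutions, and the sparsest ones have been proposed as stable and cheap to trade. We determine how cheap they can be. Returns follow a factor model with independent Gaussian idiosyncratic terms, the portfolio is re-optimized daily on the last $N$ observations, and the number of assets exceeds $N$ by a constant factor. If enough leverage is allowed, a sparsest solution holds $N+1$ assets. We prove that every non-anticipating rule holding such a solution each day has average daily turnover at least
$$N^{-1/2}\exp\Big\{(1+o(1))\frac{(\log\log N)^2}{4\log 2}\Big\}$$
with probability tending to one. In nondegenerate markets with known parameters and observed factors, a rule based on exhaustive search attains this bound with bounded leverage, and a polynomial-time rule attains $N^{-1/2+o(1)}$. If the loadings are also dispersed and the market betas positive, the two-phase $\ell_1$ selection of Wang and Sun has turnover at least $N^{-3/8-o(1)}$.

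*Mathematics Subject Classification.* Primary: 90C15, 91G10; Secondary: 60B20.

*Key words and phrases.* Sparse Markowitz portfolio, turnover, sample average approximation, rolling window, random matrices.

## 1. Introduction.

An investor who follows Markowitz [15] usually estimates the mean $\mu_t$ and covariance matrix $\Sigma_t$ of $m$ asset returns from the last $N$ days, and solves
$$\min\ w^T\Sigma_tw\quad\text{s.t.}\quad w^T\mu_t=\rho,\quad w^T1_m=1,\quad \|w\|_1\le\eta. \tag{1}$$
The next day the window moves and (1) is solved again. Costs arise from the number of positions $\|w_t\|_0$ and from the turnover $\|w_t-w_{t-1}\|_1$. Three lines of work bear on them.

1. *Modified models.* Norm penalties and constraints [5, 9] and cardinality constraints [12] change the objective or the feasible set. The joint control of sparsity and turnover is studied empirically in [14].

2. *Selection from the solution set.* Wang and Sun [18], building on [7], leave (1) unchanged and seek its sparsest solution. Their two-phase approach finds the solution set and then minimizes the $\ell_1$ norm over it. They argue that the resulting portfolio is stable and saves transaction costs, and test it on rolling windows with $(m,N)=(500,100)$, $(50,25)$ and $(48,25)$. The risk of the least Euclidean norm selection is analyzed in [6], and least $\ell_1$ interpolation is used for asset pricing in [1].

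3. *Stability of sparse solutions.* A Carathéodory pruning algorithm is shown to be locally Lipschitz in [3]. The effect of one observation on the support of the elastic net is bounded in [2]. In [13], a basic solution is maintained with few changes while variables arrive and depart.

These results leave open the question behind [18]: how stable can a portfolio be if it is exactly optimal and as sparse as possible? Such a portfolio has as many positions as equations to satisfy, so every new observation forces it to replace assets. We know of no earlier result that determines the cost of these replacements for the best rule.

We answer the question for Gaussian factor markets with $m>N$ and $m$ proportional to $N$. Under the assumptions of Section 2, the least turnover is
$$N^{-1/2}(\log N)^{(\frac14+o(1))\log_2\log N}.$$
Dense optimal portfolios achieve $O(N^{-1/2})$. Thus the price of maximal sparsity is larger than every power of $\log N$ and smaller than every power of $N$. The lower bound allows unlimited memory, randomization and computation. The matching rule uses exhaustive search, the model parameters and the observed factors.

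The rule arranges its positions in layers, with large positions replaced rarely and small ones often. A layer kept for $T$ days accumulates an error proportional to $\sqrt T$, so the layer that repairs this error can afford replacement every $\sqrt T$ days. This gives about $\log_2\log N$ layers. For accuracy, each layer needs about $\log T$ times as many assets as all smaller layers together. The lower bound shows that every rule with small turnover has this structure.

Rebuilding on nested time scales goes back to Bentley and Saxe [4] and is related to the method of [13]. The advantage of exhaustive search in random sparse approximation was studied by statistical mechanics in [16]; our rigorous version rests on a theorem of Frankston, Kahn, Narayanan and Park [10]. Counting tuples of approximate solutions to limit stable algorithms is the idea of the overlap gap method [11].

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm and $M^+$ for the pseudoinverse, and put $\ell=\log\log N$. A Gaussian matrix has independent $N(0,1)$ entries. Positive constants $c,C$ depend only on the constants in the assumptions, and $N$ is large. "With high probability" (w.h.p.) means with probability $1-O(N^{-2})$.

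Section 2 states the main theorem and constructs the rule. Section 3 proves the lower bound. Section 4 treats a polynomial-time rule and the two-phase approach, and Section 5 concludes.

## 2. Model construction and multiscale selection approach.

### 2.1. The model and the main theorem.

Fix $\alpha>1$ and an integer $K\ge0$.

**Assumption 1.** We have $(1+1/\alpha)N\le m\le\alpha N$, and the returns are
$$r_t=\rho1_m+Bf_t+Dz_t,\qquad t\ge1.$$
The $z_t$ are independent $N(0,I_m)$ vectors, $D=\operatorname{diag}(\sigma_i)$ with $1/\alpha\le\sigma_i\le\alpha$, and $B\in\mathbb R^{m\times K}$ and $f_t\in\mathbb R^K$ are deterministic.

Random factors independent of $(z_t)$ are covered by conditioning. Unequal expected returns correspond to a factor identically equal to one. The next assumption is not needed for the lower bound.

**Assumption 2.** The rows $\beta_i$ of $B$ satisfy $\|\beta_i\|\le\alpha$. The matrix $\sum_{i\le N/2}(1,\beta_i)^T(1,\beta_i)$ has least eigenvalue at least $N/\alpha$. So does $\sum_{t\in W}f_tf_t^T$ for every interval $W\subset[1,2N]$ of at least $N/2$ days.

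For a set $W$ of days, let $X_W,Z_W,F_W$ have rows $(r_t-\rho1_m)^T,z_t^T,f_t^T$, $t\in W$. Put $W_t=(t-N,t]$ and
$$\mathcal H_t=\{w:\ X_{W_t}w=0,\ w^T1_m=1\}.$$
These are the portfolios with sample mean $\rho$ and sample variance zero. Hence $\mathcal H_t\cap\{\|w\|_1\le\eta\}$ is the solution set of (1) whenever it is nonempty. Every $N\times N$ submatrix of $X_{W_t}$ is almost surely nonsingular, so every element of $\mathcal H_t$ holds at least $N+1$ assets.

**Definition 2.1.** A *rule* chooses portfolios $w_t$, $N\le t\le2N$, with $w_t^T1_m=1$, as measurable functions of $z_1,\dots,z_t$ and an independent random seed. It may use $B$, $D$ and the factors. It is *$s$-sparse optimal* on the event that $w_t\in\mathcal H_t$ and $\|w_t\|_0\le N+s$ for all these $t$. Its turnover is
$$\mathrm{TO}=\frac1N\sum_{t=N+1}^{2N}\|w_t-w_{t-1}\|_1 .$$

**Theorem 2.2.** *Suppose Assumption 1 holds.*

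*(i) Let $1\le s\le Ne^{-\ell^2}$. For every rule, the probability that it is $s$-sparse optimal and*
$$\mathrm{TO}\le N^{-1/2}\exp\Big(\frac{\ell^2}{4\log2}-C\ell\log\ell\Big)$$
*tends to zero.*

*(ii) If Assumption 2 also holds, there is a rule which, with probability tending to one, is $1$-sparse optimal and satisfies*
$$\mathrm{TO}\le N^{-1/2}\exp\Big(\frac{\ell^2}{4\log2}+C\ell\Big)$$
*and*
$$\|w_t\|_1\le C,\qquad \|w_t\|+\|B^Tw_t\|\le CN^{-1/2}\qquad(N\le t\le 2N). \tag{2}$$

By (2), this rule holds a sparsest solution of (1) once $\eta$ exceeds a constant. For factors with bounded covariance, its out-of-sample variance is $O(1/N)$, the smallest possible order.

We use Gaussian concentration and the following standard facts about a $d\times n$ Gaussian matrix $Y$; see [8, 17]. Deviation parameters are chosen so that each use fails with probability $O(N^{-10})$.

* **(G1)** If $d\ge n$, the singular values of $Y$ lie within $\sqrt n+u$ of $\sqrt d$ with probability at least $1-2e^{-u^2/2}$.
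* **(G2)** For fixed matrices $R,M$, Chevet's inequality gives $E\|RYM\|\le\|R\|_F\|M\|+\|R\|\|M\|_F$. Also $E\|RYM\|_F^2=\|R\|_F^2\|M\|_F^2$, and both norms of $RYM$ are $\|R\|\|M\|$-Lipschitz in $Y$. The $d$ singular values of $YM$ lie within $C(\sqrt d+u)\|M\|$ of $\|M\|_F$ with probability at least $1-2e^{-u^2}$.
* **(G3)** (Kashin's theorem.) If $n/d$ is bounded, then with probability $1-Ce^{-cd}$ every $x\in\ker Y$ satisfies $\|x\|\le C\|x\|_1/\sqrt d$.
* **(G4)** Every ball of radius $\theta\sqrt d$ in $\mathbb R^d$ has Gaussian measure at most $(C\theta)^d$.

Finally, let $G_W=Q^TZ_W$, where the columns of $Q$ are an orthonormal basis of $\ker F_W^T$. This is a Gaussian matrix with between $|W|-K$ and $|W|$ rows, and
$$X_Ww=0\ \Longrightarrow\ G_WDw=0. \tag{3}$$

### 2.2. Selecting assets from a pool.

Let $N^{3/4}\le q\le d/2$ and $d\le N$. Put $n=d-q$ and fix a unit vector $e\in\mathbb R^d$. All constants in this subsection are absolute.

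**Definition 2.3.** A $d\times n$ matrix $M$ of rank $n$ is *$\varepsilon$-good* if
$$\operatorname{dist}(e,\operatorname{range}M)\le\varepsilon,\qquad\|M^+\|\le C_1\frac{\sqrt d}q,\qquad \frac d{C_1q}\le\|M^+\|_F^2\le\frac{C_1d}q,$$
where $C_1$ is a sufficiently large constant.

We need the following result, stated for probability measures. This is equivalent to its original form for hypergraphs with repeated edges.

**Theorem 2.4** ([10, Theorem 1.6]). *Let $E$ be a random $n$-element subset of a finite set $\Omega$ with $P(S\subset E)\le p^{|S|}$ for all $S\subset\Omega$. A uniformly random subset of $\Omega$ of size $\lceil Cp|\Omega|\log n\rceil$ contains a set in the support of the law of $E$, with probability tending to one as $n\to\infty$.*

**Proposition 1.** *Consider a pool of independent $N(0,I_d)$ vectors. Each of the following holds with probability $1-O(N^{-10})$.*

*(i) (Sorting.) If the pool has $\lceil Ud\rceil$ members and $U\ge C$, the $n$ members $y$ with largest $|e^Ty|$ form a $C(\log U)^{-1/2}$-good matrix.*

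*(ii) (Search.) If the pool has at least $C(d/q)^8d\log^2N$ members, some $n$ of them form an $\exp(1-d/q)$-good matrix.*

*Proof.* Take $e$ to be the first coordinate vector. Write $g^T$ for the first row of $M$ and $Y$ for the remaining rows. A $(d-1)\times n$ Gaussian matrix $Y_0$ satisfies, with the required probability,
$$\|Y_0\|\le3\sqrt d,\qquad\|Y_0^+\|\le C\sqrt d/q,\qquad cd/q\le\|Y_0^+\|_F^2\le Cd/q. \tag{4}$$
The first two bounds follow from (G1). For the third, $\|Y_0^+\|_F^2$ is the sum of the inverse squared distances from each column to the span of the others, and these squared distances are $\chi^2_q$.

(i) The selection depends only on first coordinates, so $Y$ is Gaussian. Since $M^TM=Y^TY+gg^T$, interlacing and (4) give the bounds on $M^+$. By Chernoff's bound, at least $d$ members have $(e^Ty)^2\ge\log U$. Hence
$$\big\|Mg/\|g\|^2-e\big\|\le\|Y\|/\|g\|\le C(\log U)^{-1/2}.$$

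(ii) We first construct a law on good matrices whose marginals have small densities. Let $g\sim N(0,I_n)$, and let $v$ be uniform on the set of unit vectors with
$$\frac1{2\sqrt n}\le\operatorname{sign}(g_i)v_i\le\frac2{\sqrt n}\quad\text{for all }i.$$
This set has spherical measure at least $c^n$, because the cone over it contains a reflected copy of $[1,2]^n$. With $Y_0$ Gaussian and independent of $(g,v)$, put
$$Y=Y_0\big(I-(1-\delta)vv^T\big),\qquad\delta=c_1\exp(-n/q)\le c_1q/d,$$
where $c_1$ is small.

With probability tending to one, (4) holds, $g^Tv\ge\sqrt n/4$ and $\|g\|\le2\sqrt n$. Then $Mv/(g^Tv)$ is within $C\delta\le\exp(1-d/q)$ of $e$. Consider a unit vector $av+u$ with $u\perp v$. If $\|u\|\le1/20$, then $|g^T(av+u)|\ge c\sqrt n$. Otherwise
$$\|Y(av+u)\|\ge\|Y_0u\|-3\delta\sqrt d\ge cq/\sqrt d.$$
Thus $\|M^+\|\le C\sqrt d/q$. The matrix $M^TM-Y_0^TY_0$ has rank at most three, so $\|M^+\|_F^2=\|Y_0^+\|_F^2+O(d/q^2)$. Hence $M$ is good. Moreover, $Y=Y_0$ on $v^\perp$, so the second smallest singular value of $Y$ is at least $cq/\sqrt d$.

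Let $\pi$ be the law of $M$ conditioned on these last two properties. Its columns are exchangeable, and the conditioning multiplies densities by at most two. Densities below are relative to Gaussian measure.

Given $(g,v)$, the rows of $Y$ restricted to a set $S$ of $k\le n/8$ columns have covariance $I-(1-\delta^2)v_Sv_S^T$. Their joint density is therefore at most $(1-4k/n)^{-d/2}\le\exp(8k)$. The density of the whole matrix, before conditioning, is at most
$$C^n\delta^{1-d}\,E_v\exp\big(-(\delta^{-2}-1)\|Yv\|^2/2\big), \tag{5}$$
where $v$ is now uniform on the sphere. Let $v'$ be the component of $v$ orthogonal to the last right singular vector of $Y$. On the conditioning event, $\|Yv\|\ge cq\|v'\|/\sqrt d$. Since $P(\|v'\|\le\theta)\le\theta^{n-1}$, integration bounds the expectation in (5) by $(C\delta d/q)^{n-1}$. So (5) is at most $C^n\delta^{-q}(d/q)^n\le(Cd/q)^n$. Consequently, for every $k\ge1$, each $k$-column marginal of $\pi$ has density at most $\kappa^k$, where $\kappa=C(d/q)^8$.

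Now take nested partitions $\Omega$ of $\mathbb R^d$ into cells of equal Gaussian measure, generating the Borel sets. Call a product of $n$ distinct cells *full* if good matrices occupy at least half of it. By martingale convergence, the union of full products differs from the set of good matrices by Gaussian measure $o(1)$ as $|\Omega|\to\infty$. Conditioning $\pi$ on this union gives a random set $E$ of $n$ cells with
$$P(S\subset E)\le(2n\kappa/|\Omega|)^{|S|}.$$
As $|\Omega|\to\infty$, a pool of $Cn\kappa\log n$ vectors occupies distinct cells with probability tending to one. The probability that one of its finitely many $n$-tuples lies in a full product without being good tends to zero. By Theorem 2.4, this pool contains a good tuple with probability at least $1/2$. Taking $C\log N$ independent pools proves (ii). $\square$

### 2.3. The multiscale rule.

Suppose Assumptions 1 and 2 hold. Use the variable $x=\sqrt NDw$. On day $t$, put
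$$A_0=N^{-1/2}(1_m,B)^TD^{-1},\qquad A=A_0+N^{-1/2}\begin{pmatrix}0\\F_{W_t}^+Z_{W_t}\end{pmatrix}.$$
With $e_1$ the first coordinate vector of $\mathbb R^{K+1}$,
$$w\in\mathcal H_t\iff G_{W_t}x=0\ \text{ and }\ Ax=e_1. \tag{6}$$
The matrix $A$ is independent of $G_{W_t}$, and $\|A-A_0\|\le CN^{-1/2}$ w.h.p.

A *schedule* consists of powers of two
$$T_0\ge\dots\ge T_J=1,\qquad N/4\ge q_0>\dots>q_J,\qquad\sqrt N\le T_0<2\sqrt N,$$
together with, for each $j\ge1$, one of the methods of Proposition 1 and its tolerance $\varepsilon_j$. Our schedules have $J=o(\log N)$ and $q_J=N^{1-o(1)}$. The symbol $\Theta$ denotes a factor bounded by $(2^J\log N)^C$, which may change between occurrences. In particular, $\Theta=N^{o(1)}$.

At level $j$, divide the days $N,N+1,\dots$ into consecutive blocks of length $T_j$. Fix a day $t$. Let $W^j$ be the intersection of the windows of all days in its level-$j$ block, and put $G_j=G_{W^j}$. Then $W^0\subset\dots\subset W^J=W_t$. The matrix $G_j$ has $n_j=N-T_j+1-K$ rows. In suitable bases, it consists of $G_{j-1}$ and $T_{j-1}-T_j$ independent rows.

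Call the first $n_0-q_0+K+1$ assets the *base*. Split their coordinate space orthogonally as $V_0\oplus H$, where $V_0$ is the kernel of $A_0$ on that space. By Assumption 2, $\dim H=K+1$ and $A_0|_H$ has bounded inverse. Let $h_0\in H$ solve $A_0h_0=e_1$, so that $c\le\|h_0\|\le C$. Among the other assets, reserve disjoint pools for levels $1,\dots,J$ and a final pool of $4q_J$ assets.

We construct spaces $V_j$ of dimension $n_j-q_j$, and write
$$\Gamma_j=G_j|_{V_j},\qquad x_j=\mathop{\rm argmin}_{x\in h_0+V_j}\|G_jx\|,\qquad R_j=\|G_jx_j\|.$$
Given $V_{j-1}$, project the columns of $G_j$ in pool $j$ onto $(G_jV_{j-1})^\perp$, which has dimension $d=q_{j-1}+T_{j-1}-T_j$. Let $e$ be the direction of the projection of $G_jh_0$. Select $d-q_j$ assets by Proposition 1, and add their coordinate vectors to $V_{j-1}$ to obtain $V_j$. A search takes the lexicographically first good subset, or the first subset if none is good.

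The vector $x_j$ uses only the data in $W^j$. It is therefore available on the first day of its block and constant throughout the block.

**Proposition 2.** *There is an absolute constant $C_0$ such that w.h.p., for all $j$,*
$$\|\Gamma_j^+\|\le C_0^{j+1}\frac{\sqrt N}{q_j},\qquad C_0^{-j-1}\le\|\Gamma_j^+\|_F\sqrt{\frac{q_j}N}\le C_0^{j+1}, \tag{7}$$
*and, for $j\ge1$,*
$$R_j\le\varepsilon_jR_j',\qquad\|x_j-x_{j-1}\|\le2C_0^{j+1}\frac{\sqrt N}{q_j}R_j', \tag{8}$$
*where*
$$R'_j=R_{j-1}+C_0^{j+1}\|x_{j-1}\|\sqrt{(T_{j-1}-T_j)\,q_{j-1}\log N/N}.$$

*Proof.* For $j=0$, (7) follows as (4) did. Assume (7) at level $j-1$. Adding $\tau=T_{j-1}-T_j\le2\sqrt N$ rows to $\Gamma_{j-1}$ increases neither norm of its pseudoinverse. It decreases the squared Frobenius norm by at most $\tau\|\Gamma_{j-1}^+\|^2=N^{-1/2+o(1)}$, a negligible fraction. In orthonormal bases,
$$\Gamma_j=\begin{pmatrix}R&Y\\0&M\end{pmatrix},\qquad\Gamma_j^+=\begin{pmatrix}R^{-1}&-R^{-1}YM^+\\0&M^+\end{pmatrix}.$$
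Here $R$ represents $G_j|_{V_{j-1}}$, and $M$ is good. The selection sees only projected columns, so $Y$ is Gaussian and independent of $(R,M)$. By (G2), $\|R^{-1}YM^+\|_F$ is within a factor two of $\|R^{-1}\|_F\|M^+\|_F$. Also, since $q_{j-1}\le d\le2q_{j-1}$,
$$\|R^{-1}YM^+\|\le C\,C_0^j\Big(\sqrt{\frac N{q_{j-1}}}\frac{\sqrt d}{q_j}+\frac{\sqrt N}{q_{j-1}}\sqrt{\frac d{q_j}}\Big)\le C\,C_0^j\frac{\sqrt N}{q_j},$$
with absolute constants. This proves (7) for large $C_0$.

For (8), let $G'$ consist of the $\tau$ added rows. By independence, $\|G'x_{j-1}\|\le C\sqrt{\tau\log N}\|x_{j-1}\|$. By (G2) and (7), all $\tau$ singular values of $G'\Gamma_{j-1}^+$ exceed $\|\Gamma_{j-1}^+\|_F/2$. So there is $y$ with
$$G'\Gamma_{j-1}^+y=-G'x_{j-1},\qquad\|y\|\le R_j'-R_{j-1}.$$
If $\tau=0$, take $y=0$. The vector $x'=x_{j-1}+\Gamma_{j-1}^+y$ lies in $h_0+V_{j-1}$ and has $\|G_jx'\|\le R_j'$. Goodness of $M$ gives $R_j\le\varepsilon_jR_j'$. Since $G_jx_j$ is the projection of $G_jx'$ onto $(G_jV_j)^\perp$, we have $\|x_j-x'\|\le\|\Gamma_j^+\|R_j'$. Now (7) gives (8). $\square$

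The last step makes the portfolio exactly optimal.

**Proposition 3.** *Suppose that w.h.p. $\|x_J\|\le C$ and $R_J\le\Theta\sqrt{q_J/N}$. Then w.h.p. one linear program yields a solution $x$ of (6) with*
$$\|x\|_0\le N+1,\qquad\|x-x_J\|\le\Theta q_J^{-1/2}.$$

*Proof.* Write $G=G_J$ and $q=q_J$. Let $P$ project onto $(GV_J)^\perp$, and let $E$ be the coordinate space of the final pool. On $H\oplus E$ define $\Phi u=u-\Gamma_J^+Gu$. Then $G\Phi=PG$ and $\Phi h_0=x_J$. The restriction of $G$ to the orthogonal complement of $h_0$ in $H\oplus E$ has not been used. Thus (G1), (G2) and (7) give
$$\|\Phi\|\le\Theta\sqrt{N/q},\qquad\|PG|_H\|\le C\sqrt q. \tag{9}$$

Let $\Pi$ project onto the coordinates outside the base. For $h\in H$ and $p\in E$,
$$A_0\Phi(h+p)=A_0h+A_0\Pi\Phi(h+p).$$
Let $S$ be a diagonal sign matrix equal to the identity on the base. Replacing $G$ by $GS$ preserves its law and all selected sets, and replaces $\Phi$ by $S\Phi S$. The columns of $A_0$ have norm at most $CN^{-1/2}$. Hoeffding's inequality for vector sums with random signs therefore gives
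$$\|A_0\Pi\Phi|_V\|\le C\sqrt{\log N/N}\,\|\Phi|_V\|_F\qquad\text{for }V=H,\ E,\ \mathbb Rh_0.$$
Together with (9) and the bound on $A-A_0$, this yields
$$\|(A\Phi-A_0)|_H\|=o(1),\qquad\|A\Phi|_E\|\le\Theta,\qquad\|Ax_J-e_1\|\le\Theta N^{-1/2}.$$

Seek $x=x_J+\Phi(h+p)$. The equation $Ax=e_1$ determines $h=h_*+\Lambda p$, where $\|h_*\|\le\Theta N^{-1/2}$ and $\|\Lambda\|\le\Theta$. The equation $Gx=0$ becomes the system of $q$ equations
$$PG(p+\Lambda p)=b,\qquad b=-PG(h_0+h_*),\qquad\|b\|\le\Theta\sqrt{q/N}. \tag{10}$$
The matrix $PG|_E$ is Gaussian and independent of $\Lambda$ and $PG|_H$. Since $\dim\ker\Lambda\ge4q-K-1$, (G1) provides a solution in $\ker\Lambda$ with $\|p\|\le C\|b\|/\sqrt q$, and hence with $\|p\|_1\le C\|b\|$.

Choose a basic solution $p$ of (10) of least $\ell_1$ norm. It has at most $q$ nonzero entries. Projecting (10) orthogonally to $PGH$ shows that $p$ lies in the kernel of a Gaussian matrix with at least $q-K-1$ rows. By (G3), $\|p\|\le C\|b\|/\sqrt q\le\Theta N^{-1/2}$. Now (9) bounds $\|x-x_J\|$. The number of assets is at most $\dim V_J+(K+1)+q=N+1$. $\square$

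The rule holds $w_t=N^{-1/2}D^{-1}x$, or an arbitrary portfolio if the construction fails.

**Proposition 4.** *Suppose that $T_{j_0}=T_0$, that w.h.p. $\|x_{j_0}\|\le C$ and $R_{j_0}\le1$, and that for $j>j_0$*
$$\varepsilon_j\le\frac12\sqrt{\frac{T_jq_j}{T_{j-1}q_{j-1}}},\qquad T_{j-1}\le T_j^2\log N,\qquad q_{j-1}\le Cq_j\log N. \tag{11}$$
*Then, with probability tending to one, the rule is $1$-sparse optimal, satisfies (2), and has $\mathrm{TO}\le\Theta q_J^{-1/2}$.*

*Proof.* Put $\Theta_1=C_0^{J+1}\log N$. As long as $\|x_{j-1}\|$ stays bounded, (8) and (11) give inductively, for $j>j_0$,
$$R'_j\le2\Theta_1\sqrt{T_{j-1}q_{j-1}/N},\qquad R_j\le\Theta_1\sqrt{T_jq_j/N},\qquad\|x_j-x_{j-1}\|\le\Theta\sqrt{T_{j-1}/q_j}.$$
These increments sum to at most $N^{-1/4+o(1)}$, so $\|x_j\|$ does stay bounded. Proposition 3 applies, and a union bound covers all days. Boundedness of $x$ and the identity $A_0x-e_1=(A_0-A)x$ give (2).

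The increment $x_j-x_{j-1}$ changes only once every $T_j$ days, and $\|N^{-1/2}D^{-1}u\|_1\le C\|u\|$ for every $u$. Therefore
$$\mathrm{TO}\le\frac C{T_0}+\Theta\sum_{j>j_0}\frac{\sqrt{T_{j-1}}}{T_j\sqrt{q_j}}+\frac\Theta{\sqrt{q_J}}\le\frac\Theta{\sqrt{q_J}}.\qquad\square$$

*Proof of Theorem 2.2(ii).* Begin with sorting levels having
$$T_j=T_0,\qquad q_j=2^{-j}q_0,\qquad U_j=2^{j/2}U. \tag{12}$$
Choose the constant $U$ so that $\varepsilon_j\le1/(4C_0)$. These pools contain at most $CUq_0$ assets in total. We can therefore choose $q_0\ge cN$ so that they use at most $N/(2\alpha)$ assets. Since $R_0\le\|G_0h_0\|\le C\sqrt N$, (7) and (8) give
$$\|x_0\|\le C,\qquad R_j\le C\sqrt N(4C_0)^{-j},\qquad\|x_j-x_{j-1}\|\le C2^{-j}. \tag{13}$$
Stop when $q_j$ first falls below $N/\log^{11}N$, which takes $O(\ell)$ levels.

Put $I=\lceil\log_2\log_2N\rceil$, and append search levels indexed by $i=I,I-1,\dots,0$, with
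$$T_j=\min\{T_0,2^{2^i-1}\},\qquad q_j=2^{-i-2}q_{j-1},\qquad\varepsilon_j=\exp(1-2^{i+2}).$$
Their pools and the final pool contain $o(N)$ assets. Let $j_0$ be the first search level. There $T_{j_0}=T_0$, and (8) and (13) give $R_{j_0}\le1$ and $\|x_{j_0}-x_{j_0-1}\|\le C2^{-j_0}\log N\le C$. At later levels, $T_{j-1}\le2T_j^2$ and $T_{j-1}/T_j\le2^{2^i}$, so (11) holds. Finally, $J=O(\ell)$, so $\Theta=e^{O(\ell)}$, and
$$\log\frac N{q_J}=\sum_{i=0}^I(i+2)\log2+O(\ell)=\frac{\ell^2}{2\log2}+O(\ell).$$
Proposition 4 completes the proof. $\square$

## 3. Turnover analysis of arbitrary rules.

Only Assumption 1 is used in this section. The symbols $x_t,q_j,T_j,J$ are defined afresh. Fix a rule and $1\le s\le Ne^{-\ell^2}$. All conclusions are asserted on the event that the rule is $s$-sparse optimal.

Put $x_t=Dw_t/\|Dw_t\|$. By (3), $G_Wx_t=0$ whenever $W\subset W_t$. The budget constraint gives $\|Dw_t\|\ge cN^{-1/2}$. Applying (G3) to $D(w_t-w_{t-1})$ and the rows common to the two windows, we obtain w.h.p.
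$$\|x_t-x_{t-1}\|\le C\|w_t-w_{t-1}\|_1\quad\text{for all }t. \tag{14}$$

The rule cannot see future rows. Hence w.h.p., for all $N\le t,t'\le u\le2N$ and all $W=(u,u+T]$ with $\log^2N\le T\le N$,
$$\|G_Wx_t\|\ge\tfrac12\sqrt T,\qquad\|G_W(x_t-x_{t'})\|\le2\sqrt T\|x_t-x_{t'}\|. \tag{15}$$
Also, w.h.p. $\|G_W\|\le C\sqrt N$ for all intervals $W\subset[1,3N]$. We work on these events.

We count small positions through the nondecreasing function
$$k_t(a)=N-\min\{|S|:\ \|(x_t)_{S^c}\|\le a\}.$$
First, a portfolio that moves slowly must have many small positions.

**Proposition 5.** *Let $T=\lceil\log^2N\rceil$. W.h.p., for every $N\le t\le2N-T$, the number $a=\|x_{t+T}-x_t\|$ satisfies*
$$a^2\big(k_t(a)+2s+T\big)\ge1.$$

*Proof.* Condition on the seed and the data up to day $t$. Let $S$ be the support of $x_t$, and put $G=G_{W_t\cap W_{t+T}}$ and $G'=G_{(t,t+T]}$. For a set $E$ of $k$ further assets, the vectors of $\ker G$ supported on $S\cup E$ form a space of dimension at most $s+k+T+K$, almost surely. By (G1) and a union bound over $E$ and $k$, the independent matrix $G'$ has norm at most $C\sqrt{(s+k+T)\log N}$ on each such space.

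The supports of $x_t$ and $x_{t+T}$ share at least $N-k_t(a)$ assets, so at most $k_t(a)+s$ assets are new. Since $G'x_{t+T}=0$, (15) gives
$$\tfrac12\sqrt T\le\|G'(x_{t+T}-x_t)\|\le Ca\sqrt{(k_t(a)+2s+T)\log N}.$$
The claim follows because $T/\log N\to\infty$. $\square$

We next show that many positions at one scale force many more at a larger scale. Let
$$L=\exp\Big(\frac{\ell^2}{4\log2}-C_2\ell\log\ell\Big),\qquad\lambda=\frac{L\log^3N}{\sqrt N},$$
with $C_2$ a large constant. Call a day $t$ *calm* if $t+\sqrt N\le2N$ and $\|x_{t+T}-x_t\|\le\lambda T$ for all $T\le\sqrt N$. Define
$$q_0=\Big\lceil\frac N{L^2\log^{11}N}\Big\rceil,\qquad q_{j+1}=2^jq_j,\qquad M=\lceil N/q_0\rceil,$$
$$u_j=(2j+1)2^j\ell^3,\qquad a_j=\frac{e^{u_j}}{\sqrt N},\qquad T_j=\big\lceil\exp(2u_j+2^{j+1}\ell^3)\big\rceil.$$
Let $J$ be the largest integer with $u_J\le\frac14\log N$. Then $J=\ell/\log2-O(\log\ell)$, $s\le q_0$ and $M\le e^{\ell^2}$. Since $u_{j+1}=2u_j+2^{j+2}\ell^3$, for $j<J$ we have
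$$2MT_j\le N^{1/4},\qquad a_j+2\lambda MT_j\le a_{j+1}\le N^{-1/4}. \tag{16}$$

**Proposition 6.** *W.h.p. the following holds for all $j<J$ and all calm $t$. If $k_t(a_{j+1})<q_{j+1}$, then fewer than $M$ of the days $t'=t+iT_j$, $1\le i\le2M$, satisfy $k_{t'}(a_j)\ge q_j$.*

*Proof.* Fix $t$ and $j$, and write $a,q,T$ for $a_j,q_j,T_j$. We may assume $q<N$. Suppose that the assertion fails at days $t_1<\dots<t_M$, and put $y_i=x_{t_i}$. Choose sets $S_i$ with $|S_i|\le N-q$ and $\|(y_i)_{S_i^c}\|\le a$.

*Step 1: there are few possible sets.* Let $S$ be the support of $x_t$. By calmness and (16), $\|(x_t)_{S_i^c}\|\le a_{j+1}$. Thus $|S\cap S_i|>N-q_{j+1}$, and $|S\triangle S_i|\le3q_{j+1}$. As $m\le CMq$, the tuple $(S_1,\dots,S_M)$ belongs to a deterministic family of size at most
$$2^m\exp(CMq_{j+1}\ell^2)\le\exp(CMq2^j\ell^2). \tag{17}$$

*Step 2: the $y_i$ are far from linear dependence.* Let $y=\sum_l\xi_ly_l$ and $G^i=G_{(t_i,t_i+T]}$. For $l>i$ we have $G^iy_l=0$. For $l\le i$, (15) gives $\|G^i(y_l-x_t)\|\le2\sqrt TN^{-1/4}$. Since $\|G^ix_t\|\ge\sqrt T/2$,
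$$\Big|\sum_{l\le i}\xi_l\Big|\le C\sqrt{N/T}\,\|y\|+4N^{-1/4}\|\xi\|_1.$$
Take differences in $i$, sum, and use $MN^{-1/4}\to0$. This gives
$$\Big\|\sum_l\xi_ly_l\Big\|\ge\sigma\|\xi\|_1,\qquad\sigma=\frac cM\sqrt{\frac TN}. \tag{18}$$

*Step 3: reduction to small subspaces.* The matrix $G_{W_t\cap W_{t+2MT}}$ annihilates every $y_i$. Split it into a matrix $G''$ with $h=\lfloor q/2\rfloor$ rows and an independent matrix $G'$ with at least $N-2q/3$ rows. For $|E|\le N-q$, let $V_E$ be the span of the right singular vectors of the column submatrix $G'_E$ whose singular values are below $q/(14\sqrt N)$.

By (G1), with probability at least $1/2$ all singular values of $G'_E$ exceed $q/(7\sqrt N)$. If $\dim V_E\ge r$, the Hoffman–Wielandt inequality for singular values puts $G'_E$ at Frobenius distance at least $\sqrt r\,q/(14\sqrt N)$ from that event. Gaussian concentration bounds the probability of this by $\exp(-crq^2/N)$. Take $r=\lceil e^{3\ell^2}\rceil$. A union bound gives $\dim V_E<r$ for every $E$, except with probability $e^{-N}$.

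For each $E$, fix an $N^{-1/2}$-net of the unit ball of $V_E$, depending only on $G'$ and containing at most $N^r$ points. Since $\|G'(y_i)_{S_i}\|\le C\sqrt Na$, the net for $S_i$ contains a point $p_i$ with
$$\|p_i-y_i\|\le b:=CNa/q.$$
The definitions give $b/\sigma\le\exp(-2^j\ell^3+C\ell^2)$. By (18), each $p_i$ has distance at least $\sigma/2$ from the span of the others. Moreover, $\|G''p_i\|\le C\sqrt Nb$.

*Step 4: the union bound.* Condition on $G'$, and fix a tuple of net points with this separation. Given $G''p_1,\dots,G''p_{i-1}$, the vector $G''p_i$ has independent Gaussian coordinates of a common variance at least $\sigma^2/4$. By (G4), all $M$ norm bounds hold with probability at most
$$\Big(\frac{C\sqrt Nb}{\sigma\sqrt h}\Big)^{hM}\le\exp(-cMq2^j\ell^3).$$
The number of tuples is at most $N^{rM}$ times (17), and $r\log N\le q$. The total probability is therefore at most $e^{-N}$. Sum over $t$ and $j$. $\square$

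*Proof of Theorem 2.2(i).* Suppose that $\mathrm{TO}\le L/\sqrt N$ and that the preceding events hold. By (14), the path $(x_t)$ has length at most $CL\sqrt N$. Cover the days violating the speed condition, from left to right, by disjoint intervals on which the average speed exceeds $\lambda$. This shows that at most
$$CL\sqrt N/\lambda+\sqrt N+1\le N/\log^2N$$
days are not calm.

Let $b_j$ be the number of days with $k_t(a_j)<q_j$. On a calm day, Proposition 5 gives
$$k_t(a_0)\ge(\lambda T)^{-2}-2s-T\ge q_0,\qquad T=\lceil\log^2N\rceil.$$
So $b_0\le N/\log^2N$. Proposition 6 and double counting give $b_{j+1}\le2b_j+N/\log^2N$. Since $2^J\le\log N$, we obtain $b_J<N$. Some day therefore has $q_J\le k_t(a_J)\le N$.

On the other hand, $q_J=2^{J(J-1)/2}q_0$, so
$$\log\frac{q_J}N\ge\frac{\ell^2}{2\log2}-2\log L-O(\ell\log\ell).$$
The right side is positive when $C_2$ is large, a contradiction. $\square$

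## 4. Applications.

### 4.1. A polynomial-time rule.

Exhaustive search is not needed to reach the exponent $1/2$.

**Theorem 4.1.** *Under Assumptions 1 and 2 there is a rule, computed each day by sorting, linear algebra and one linear program, which with probability tending to one is $1$-sparse optimal, satisfies (2), and has*
$$\mathrm{TO}\le N^{-1/2+C/\log\log N}.$$

*Proof.* Use sorting at every level, with $q_j$ and $U_j$ as in (12). Then $\varepsilon_j\le C/\sqrt j$. Keep $T_j=T_0$ up to $j_0=\lceil2\log N/\ell\rceil$. By (8) and (13), $\|x_{j_0}\|\le C$ and $R_{j_0}\le C^{j_0+1}\sqrt{N/j_0!}\le1$.

Thereafter put $T_j=\max\{1,T_{j-1}/b\}$, where $b$ is a power of two of order $\sqrt{\log N}$, and stop when $T_j=1$. Condition (11) holds because $\varepsilon_j\le C\sqrt{\ell/\log N}$. We have $J=O(\log N/\ell)$, so $\Theta$ and $N/q_J$ are $N^{O(1/\ell)}$. Apply Proposition 4. $\square$

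### 4.2. The two-phase approach.

When (1) has optimal value zero, the approach of [18] minimizes $\|w\|_1$ over $\mathcal H_t$. We show that its solutions have too few small positions to move slowly.

**Assumption 3.** We have $K\ge1$ and $\beta_{i1}\ge1/\alpha$ for all $i$. Every slab of width $1/\alpha$ in $\mathbb R^K$ contains fewer than $N/2$ of the $\beta_i$.

**Theorem 4.2.** *Under Assumptions 1–3, any rule that holds a basic solution of $\min\{\|w\|_1:w\in\mathcal H_t\}$ each day satisfies*
$$\mathrm{TO}\ge cN^{-3/8}/\log^2N$$
*with probability tending to one.*

*Proof.* Fix $t$, write $G=G_{W_t}$ and $n=N-K$, and condition on $A$. Put $\gamma_i=1/\sigma_i$ and $\varphi(x)=\sum_i\gamma_i|x_i|$. The last $K$ rows of $A$ form a matrix $\hat A$ with columns $N^{-1/2}\gamma_i\hat\beta_i$, where w.h.p. $\max_i\|\hat\beta_i-\beta_i\|=o(1)$.

Fix a set $S$ of $N+1$ assets. Let $V$ be the $(n+1)$-dimensional kernel of $\hat A$ on $S$, and $P_V$ the projection onto it. Let $x$ span $\ker G|_V$, with $\gamma^Tx>0$ and an independent $\chi_{n+1}$ length, the same for all $S$. Thus $x$ is standard Gaussian on a half-space of $V$. Define
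$$\nu=\frac{\varphi(x)}{\gamma^Tx}\ge1,\qquad p=P_V\big(\gamma_i(\operatorname{sign}x_i-\nu)\big)_{i}.$$

We claim that $\|p\|\ge c\nu$. Otherwise some $\xi\in\mathbb R^K$ satisfies $|\operatorname{sign}x_i-\nu-\xi^T\hat\beta_i|\le c'\nu$ on $S$, with $c'$ small. Since $\hat\beta_{i1}>0$, some $x_i$ is negative, which forces $\|\xi\|\ge\nu/C$. At least $N/2$ indices share a sign, and their loadings then lie in a slab of width $Cc'+o(1)$. This contradicts Assumption 3.

As $p\perp x$, there is a unique $y$ with $P_VG^Ty=p$. Put $u=G^Ty/\|y\|$ and $z=x+u$. Given $x$, the direction of $y$ is determined up to sign by $G$ on $V\cap\{x,p\}^\perp$. Consequently $P_Vu=\zeta p/\|p\|$, where $\zeta$ is half-normal, and $P_{V^\perp}u$ is standard Gaussian. These two variables and $x$ are independent.

If $S$ is the support of an optimal basic solution, then $y$ is the multiplier of $Gx=0$, and
$$\|y\|\,u\in\partial\varphi(x)-\nu\gamma+\operatorname{range}\hat A^T. \tag{19}$$
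In that case $x$ is the projection of $z$ onto the convex cone $\{x':\hat Ax'=0,\ \varphi(x')\le\nu\gamma^Tx'\}$. So $(z,\nu)$ determines $x$ and $S$.

For a fixed sign pattern, $p$ depends only on $\nu$, and $\nabla\nu=p/\gamma^Tx$. The map $(x,\zeta,P_{V^\perp}u)\mapsto(z,\nu)$ therefore has absolute Jacobian
$$\frac{\|p\|}{\gamma^Tx}\ge\frac{c\nu^2}{\sqrt N\|z\|}.$$
Because $x\perp u$, the density of $(x,\zeta,P_{V^\perp}u)$ is at most $2\phi_m(z)$, where $\phi_m$ is the standard Gaussian density. The images of the optimality events for different supports and signs are disjoint. Summing over them and integrating over $\nu\ge1$, we find that the vector $z$ of the selected solution has density at most $C\sqrt N\|z\|\phi_m(z)$.

Let $k=\lceil N^{3/4}\rceil$ and $a=c_2N^{-3/8}$, with $c_2$ small. W.h.p. $\|x\|\le2\sqrt N$. If $k_t(a)\ge k$, then $\|x_E\|\le2a\sqrt N$ for some $E\subset S$ of size $k$. By (19), $z_E$ is within $2a\sqrt N$ of a subspace of dimension at most $K+2$, determined by $E$ and the signs on $E$. By (G4), the Gaussian measure of all such $z$ is at most
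$$(2em/k)^k\big(Ca\sqrt{N/k}\big)^{k-K-2}\le e^{-k}.$$
The density bound and the Cauchy–Schwarz inequality show that w.h.p. $k_t(a)<k$.

With probability tending to one this holds on all days. Proposition 5, with $s=1$, then forces $\|x_{t+T}-x_t\|>a$ for every $t$, where $T=\lceil\log^2N\rceil$. Sum over consecutive blocks and use (14). $\square$

### 4.3. Discussion of the results.

The extra factor in Theorem 2.2 is caused by sparsity. Under Assumptions 1 and 2, let $x$ be the least Euclidean norm solution of $Z_{W_t}x=0$ and $A_0x=e_1$. It defines a dense element of $\mathcal H_t$, and $\|x\|\le C$ w.h.p. by (G1). Adding an independent row $z$ moves a least norm solution by $|z^Tx|/\|Pz\|$, where $P$ projects onto the kernel of the old constraints and has rank at least $cN$. Comparing consecutive days with the solution for their common rows gives $\mathrm{TO}=O(N^{-1/2})$ in probability.

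The results are asymptotic, and we make no claim about performance at the sample sizes used in [18]. Turnover is measured between target weights and excludes price drift. The lower bounds concern rules that remain exactly optimal every day. We do not claim that the exponent $3/8$ is sharp.

## 5. Conclusions.

In the Gaussian factor markets of Assumptions 1 and 2, an investor who knows the model parameters and observes the factors can hold a sparsest Markowitz portfolio every day, with bounded leverage, at turnover $N^{-1/2}(\log N)^{(1/4+o(1))\log_2\log N}$. No non-anticipating rule improves the constant $1/4$. A polynomial-time rule reaches the same power of $N$, whereas under Assumption 3 the two-phase approach loses at least a factor $N^{1/8-o(1)}$. It remains open whether a polynomial-time rule can attain the optimal subpolynomial factor, and whether the same law holds for non-Gaussian idiosyncratic returns.

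## REFERENCES

[1] N. Afsharhajari and J. Y.-M. Li, The virtue of sparsity in complexity, preprint, arXiv:2604.17166.

[2] A. Auddy, H. Zou, K. Rahnama Rad and A. Maleki, Approximate leave-one-out cross validation for regression with $\ell_1$ regularizers, arXiv:2310.17629.

[3] F. Bělík, J. Chan and A. Narayan, Efficient and robust Carathéodory–Steinitz pruning of positive discrete measures, preprint, arXiv:2510.14916.

[4] J. L. Bentley and J. B. Saxe, Decomposable searching problems I: Static-to-dynamic transformation, *Journal of Algorithms*, 1 (1980), 301–358.

[5] J. Brodie, I. Daubechies, C. De Mol, D. Giannone and I. Loris, Sparse and stable Markowitz portfolios, *Proceedings of the National Academy of Sciences*, 106 (2009), 12267–12272.

[6] J. Chang, Y. Ding, Z. Shi and B. Zhang, Zero variance portfolio, preprint, arXiv:2602.19462.

[7] X. Chen and S. Xiang, Sparse solutions of linear complementarity problems, *Mathematical Programming*, 159 (2016), 539–556.

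[8] K. R. Davidson and S. J. Szarek, Local operator theory, random matrices and Banach spaces, in *Handbook of the Geometry of Banach Spaces, Vol. I*, North-Holland, 2001, 317–366.

[9] V. DeMiguel, L. Garlappi, F. J. Nogales and R. Uppal, A generalized approach to portfolio optimization: Improving performance by constraining portfolio norms, *Management Science*, 55 (2009), 798–812.

[10] K. Frankston, J. Kahn, B. Narayanan and J. Park, Thresholds versus fractional expectation-thresholds, *Annals of Mathematics*, 194 (2021), 475–495.

[11] D. Gamarnik, The overlap gap property: A topological barrier to optimizing over random structures, *Proceedings of the National Academy of Sciences*, 118 (2021), e2108492118.

[12] J. Gao and D. Li, Optimal cardinality constrained portfolio selection, *Operations Research*, 61 (2013), 745–761.

[13] A. Gupta, V. Gurunathan, R. Krishnaswamy, A. Kumar and S. Singla, Online discrepancy with recourse for vectors and graphs, arXiv:2111.06308.

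[14] S. Husmann, A. Shivarova and R. Steinert, Sparsity and stability for minimum-variance portfolios, arXiv:1910.11840.

[15] H. Markowitz, Portfolio selection, *The Journal of Finance*, 7 (1952), 77–91.

[16] Y. Nakanishi-Ohno, T. Obuchi, M. Okada and Y. Kabashima, Sparse approximation based on a random overcomplete basis, *Journal of Statistical Mechanics: Theory and Experiment*, (2016), 063302.

[17] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[18] Q. Wang and H. Sun, Sparse Markowitz portfolio selection by using stochastic linear complementarity approach, *Journal of Industrial and Management Optimization*, 14 (2018), 541–559.
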